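\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\clearing}{\textsc{cds-clearing}}
\newcommand{\pure}{\textsc{pure-circuit}}
\newcommand{\PPAD}{\textsf{PPAD}}
\newcommand{\CCD}{\mathcal{CCD}}
\newcommand{\Certik}{\v{C}ert\'{\i}k}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\gate}[1]{\medskip\noindent\fbox{\textbf{#1}}}
\newcommand{\informal}[2]{\begin{center}\begin{minipage}{0.95\textwidth}
\textbf{Main Theorem #1 (informal).} #2\end{minipage}\end{center}}

\title{Clearing Financial Networks with Capped Protection or Seniority:\\
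Where Intractability Begins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ioannidis, de Keijzer and Ventre proved that clearing a financial network with credit default swaps (CDSes) within error $\epsilon\approx0.048$ is \PPAD-hard, even if one fully funded central debtor writes all the CDSes. For proportional payments \Certik\ has since found the optimal constants: $0.1607\ldots$ with a central debtor and $0.2712\ldots$ in general. We strengthen the hardness theorem in two other directions, for networks with a central debtor and no default costs.

First, let payments be proportional, and let a bank buy protection on a borrower only up to $\lambda$ times what it has lent. For $\lambda\le2$ we compute an exact clearing vector in polynomial time. For every fixed $\lambda>2$ the problem is \PPAD-hard below an explicit constant $\alpha(\lambda)$ and polynomial above a constant $\beta(\lambda)$, where $\alpha(\lambda)>0.98\,\beta(\lambda)>0$. The original hardness bound already holds at $\lambda=7/2$, and both constants tend to $0.1607\ldots$ as $\lambda$ grows. For the approximation notion of Dohn, Hansen and Klinkby we determine the threshold exactly for every $\lambda>2$.

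Second, without a cap but with two seniority classes of debt, the problem is \PPAD-hard for every $\epsilon<1-1/\sqrt2\approx0.2929$. This is tight: every larger fixed error can be achieved in polynomial time under any efficiently computable monotone payment scheme.
\end{abstract}

\section{Introduction}
How much default insurance may a lender buy before a financial network becomes hard to clear? What changes when some creditors rank above others? Both questions concern the \emph{clearing problem}. Given banks and the contracts between them, one has to find for each bank its \emph{recovery rate}, the fraction of its liabilities that it can pay.

Eisenberg and Noe \cite{EN01} solved this problem in polynomial time for ordinary debts. Schuldenzucker, Seuken and Battiston \cite{SSB17,SSB20} added credit default swaps, whose holder is paid in proportion to the shortfall of a \emph{reference bank}. A bank can then gain from the failure of another, and it is \PPAD-hard to satisfy the clearing equations up to some small constant error $\epsilon$.

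Ioannidis, de Keijzer and Ventre \cite{IKV23} made the constant explicit. Their main theorem gives hardness for $\epsilon\le(3-\sqrt5)/16\approx0.048$. It holds under any payment scheme, and even if a fully funded \emph{central CDS debtor} writes all the swaps. They also showed that, under proportional payments, networks with a central debtor can be cleared exactly in polynomial time if every CDS is \emph{covered}, meaning that its holder has lent at least the notional to the reference bank. Recently \Certik\ \cite{Cer26} found the thresholds between hardness and polynomial time under proportional payments. They are $\beta_\infty=0.160713\ldots$ with a central debtor and $0.271242\ldots$ in general.

These two constants cannot be raised unless all of \PPAD\ is solvable in polynomial time. They do not tell us how far from covered a network must be in order to be hard, or how hard clearing is under other payment schemes.

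\runin{Contribution.}
Call a network with a central debtor \emph{$\lambda$-covered} if the protection that a bank holds on a reference bank is at most $\lambda$ times its loan to that bank. The algorithm of \cite{IKV23} treats $\lambda=1$. The hard instances of \cite{IKV23} are not $\lambda$-covered for any finite $\lambda$, because their CDS holders have lent nothing to the reference banks.

\informal{1}{For every $\lambda>2$, clearing $\lambda$-covered networks with a central debtor and proportional payments is \PPAD-hard for all $\epsilon$ below an explicit constant $\alpha(\lambda)>0$. We have $\alpha(7/2)>(3-\sqrt5)/16$, and $\alpha(\lambda)\to\beta_\infty$ as $\lambda\to\infty$.}

A cap creates two obstacles for a reduction. Each CDS comes with a loan whose value moves in the opposite direction, and this weakens the signal that the CDS carries. Moreover, the loan is part of the liabilities of the reference bank, so a bank cannot influence many banks of its own size. We overcome both obstacles with chains of banks that restore a weak signal while growing geometrically in size. The next result shows that little is lost in this construction.

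\informal{2}{Consider $\lambda$-covered networks with a central debtor and proportional payments. For $\lambda\le2$ an exact clearing vector can be computed in polynomial time. For $\lambda>2$ every fixed error above an explicit constant $\beta(\lambda)<\alpha(\lambda)/0.98$ can be achieved in polynomial time.}

So the critical cap is exactly $2$. Above it, our bounds on the error leave a relative gap of less than $2\%$, which we do not close. The gap disappears under the notion of Dohn, Hansen and Klinkby \cite{DHK24}, in which a bank that is solvent by a margin must pay in full. There we obtain an exact threshold $\gamma(\lambda)$ for every $\lambda>2$.

\begin{center}
\begin{tabular}{l|ccccc}
cap $\lambda$ & $3$ & $7/2$ & $4$ & $16$ & $\to\infty$\\\hline
hard below $\alpha(\lambda)$ & 0.0324 & 0.0483 & 0.0611 & 0.1333 & 0.1607\\
polynomial above $\beta(\lambda)$ & 0.0325 & 0.0485 & 0.0615 & 0.1354 & 0.1607\\
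threshold $\gamma(\lambda)$ for the notion of \cite{DHK24} & 0.0441 & 0.0724 & 0.0989 & 0.3808 & 1
\end{tabular}
\end{center}

Our last result drops the cap and changes the payment scheme.

\informal{3}{With a central debtor and two seniority classes of debt, clearing is \PPAD-hard for every $\epsilon<1-1/\sqrt2\approx0.2929$. The same holds for strict priorities, equal awards and equal losses. With a central debtor, every fixed $\epsilon>1-1/\sqrt2$ can be achieved in polynomial time under any efficiently computable monotone scheme.}

\runin{Significance of the results.}
Main Theorem 1 implies the hardness theorem of \cite{IKV23} for proportional payments, and that of \cite{Cer26} for a central debtor. It shows that both survive a rule under which only lenders may buy protection, and only up to a constant multiple of their loans. Main Theorem 2 doubles the cap under which exact clearing was known to be tractable, and no larger cap works unless \PPAD\ is tractable. Main Theorem 3 raises the bound that \cite{IKV23} gives for priority payments by a factor of six, to its optimal value for a central debtor. That value exceeds the threshold for \emph{arbitrary} networks with proportional payments.

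\runin{Related Work.}
The closest work is \cite{Cer26}, from which we take two ideas. One is to build a Boolean gate from a weighted sum of successive defaults, which we use in the second version of our OR-gate. The other is to narrow intervals of recovery rates until they stall, restrict them, and then finish. Section~\ref{sec:box} adapts this to a cap. The number $1-1/\sqrt2$ also occurs in \cite{Cer26}, as the error at which one round of narrowing suffices for funded writers and proportional payments.

Earlier explicit bounds include $(2-\sqrt3)/4$ in the journal version of \cite{IKV23}, as reported in \cite{Cer26}, and $5-2\sqrt6$ in \cite{DHK24}. Restricted networks with unit notionals are studied in \cite{KM26,Cer26}. Our reductions start from the \pure\ problem of Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM22}. Simulating its PURIFY gate by two threshold tests follows \cite{IKV23}, and decoding recovery rates asymmetrically follows \cite{DHK24}. Covered CDSes were studied in \cite{SSB20}, priorities in \cite{PW20,IKV22b}, and the complexity of exact clearing in \cite{IKV22a}. Our exact algorithm uses the parametric pivoting method of Pang and Chandrasekaran \cite{PC85}.

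\section{Preliminaries}
\noindent\textbf{Financial Networks.}
A network has a finite set of banks, and bank $i$ has external assets $e_i\ge0$. A debt contract obliges $i$ to pay $c_{i,j}\ge0$ to $j$. A CDS with notional $c_{i,j}^k\ge0$ obliges $i$ to pay $(1-r_k)c_{i,j}^k$ to $j$, where $r_k\in[0,1]$ is the recovery rate of the reference bank $k$. All data are rational, the banks in a contract are distinct, and there are no default costs. We write $l_i(r)$ for the total liabilities of $i$, and $t^+=\max\{t,0\}$.

\runin{Payment schemes.}
Bank $i$ pays $r_il_i(r)$ in total. A \emph{payment scheme} divides this amount among its liabilities, paying none more than in full. We only consider schemes that can be evaluated exactly in polynomial time on rational inputs. A scheme is \emph{monotone} if, for fixed liabilities, each payment is nondecreasing in $r_i$. The \emph{proportional} scheme pays the fraction $r_i$ of each liability. It is used everywhere except in Sections~\ref{sec:steep} and~\ref{sec:monotone}.

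The assets $a_i(r)$ are $e_i$ plus the payments that $i$ receives. Put $f_i(r)=\min\{1,a_i(r)/l_i(r)\}$, with $f_i(r)=1$ if $l_i(r)=0$. A vector $r$ is \emph{clearing} if $r=f(r)$.

\begin{definition}[$\epsilon$-CRRV \cite{IKV23}]\label{def:crrv}
A vector $r$ of recovery rates is a weak $\epsilon$-approximate clearing recovery rate vector if $|r_i-f_i(r)|\le\epsilon$ for all $i$, and $r_i=1$ whenever $e_i$ exceeds the sum of the notionals of all contracts written by $i$. The problem of finding one is $\epsilon$-\clearing.
\end{definition}

In all networks that we construct, every reference bank owes a debt, and every bank owes a debt or has positive external assets. They are therefore non-degenerate in the senses of \cite{IKV23} and \cite{DHK24}.

\begin{definition}[Central CDS debtor \cite{IKV23}]
A bank $\CCD$ is a central CDS debtor if it writes all the CDSes, owes no debts, and has external assets at least the sum of all CDS notionals.
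\end{definition}

\begin{definition}[$\lambda$-covered network]
In a network with a central CDS debtor, let $\hat c_{j,i}=c^{\,j}_{\CCD,i}$ be the protection that $i$ holds on $j$. The network is $\lambda$-covered if $\hat c_{j,i}\le\lambda c_{j,i}$ for all $i,j$.
\end{definition}

With a central debtor, every other bank has constant liabilities $l_i$. Call $i\ne\CCD$ \emph{free} if $l_i>0$ and $e_i\le l_i$. A bank that is not free has $f_i\equiv1$, and our algorithms set its recovery rate to $1$. When $r_{\CCD}=1$ and payments are proportional,
\begin{equation}\label{eq:assets}
a_i(r)=e_i+\sum_j\bigl(c_{j,i}\,r_j+\hat c_{j,i}(1-r_j)\bigr).
\end{equation}

\runin{The constants.}
Throughout, $\lambda$ and $\epsilon>0$ are fixed rationals. For $\lambda>2$ put
\[
\mu=\frac1{\lambda-1}\in(0,1),\qquad \omega=1+\mu=\frac{\lambda}{\lambda-1}.
\]
Let $p,q\in(0,1)$ be the solutions of
\[
\frac{(1+p)^3}{1+p^2}=2\omega,\qquad (1+q)(1+q^2)=2\omega .
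\]
They exist and are unique, because both left-hand sides increase from $1$ to $4$ on $[0,1]$. Define
\[
\alpha_1=\frac{13\lambda-8-3\sqrt{\lambda(17\lambda-16)}}{4(\lambda-1)},\qquad
\alpha_2=\frac{(1-p)^3}{2(1+p^2)},
\]
\[
\alpha(\lambda)=\max\{\alpha_1,\alpha_2\},\qquad
\beta(\lambda)=\frac{(1-q)(1-q^2)}2 .
\]
The number $\alpha_1$ is the smaller root of
\begin{equation}\label{eq:Q}
Q(t)=2t^2-(13+5\mu)t+2(1-\mu)^2=(1+2\mu-t)(2+\mu-2t)-9(\mu+t).
\end{equation}
Setting $\omega=1$ in the definition of $\beta$ gives $\beta_\infty=0.160713\ldots$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:constants}
For all $\lambda>2$ we have $0.98\,\beta(\lambda)<\alpha(\lambda)\le\beta(\lambda)$. As $\lambda\downarrow2$, both functions are $(1+o(1))(\lambda-2)^2/9$. As $\lambda\to\infty$, both tend to $\beta_\infty$.
\end{lemma}

\section{Inapproximability under caps and under seniority}
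\subsection{The source problem: PURE-CIRCUIT}
An instance of \pure\ has variables $V$ and gates $G$. The variables of a gate are distinct, and each variable is the output of exactly one gate. A solution assigns $0$, $1$ or $\perp$ to every variable, subject to the following rules.
\begin{itemize}
\item NOT, with input $u$ and output $w$: if $u\in\{0,1\}$, then $w=1-u$.
\item OR, with inputs $u,v$ and output $w$: if $u=v=0$, then $w=0$. If $u=1$ or $v=1$, then $w=1$.
\item PURIFY, with input $u$ and outputs $v,w$: at least one output is in $\{0,1\}$. If $u\in\{0,1\}$, then $v=w=u$.
\end{itemize}

\begin{theorem}[\cite{DFHM22}]
\pure\ with these gates is \PPAD-complete.
\end{theorem}

\subsection{Reducing PURE-CIRCUIT to capped networks}\label{sec:reduction}
\noindent\textbf{Units.}
Fix $\lambda>2$. We describe a network by a set of \emph{units} and rational \emph{gains} $g_{ij}\ge0$ with $g_{ii}=0$. Unit $i$ \emph{reads} unit $j$ if $g_{ij}>0$. We also need positive rational \emph{sizes} $l_i$ such that
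\begin{equation}\label{eq:budget}
l_j\ \ge\ \mu\sum_i g_{ij}\,l_i\qquad\text{for every unit } j.
\end{equation}
Each unit is a bank without external assets. Unit $j$ owes $c_{j,i}=\mu g_{ij}l_i$ to unit $i$, and $i$ holds protection $\hat c_{j,i}=\lambda c_{j,i}$. By \eqref{eq:budget}, we can bring the liabilities of $j$ up to exactly $l_j$ with a debt to a sink, that is, a bank with external assets $1$ and no liabilities. The external assets of $\CCD$ are $1$ plus twice the sum of all CDS notionals. This network is $\lambda$-covered, and every $\epsilon$-CRRV has $r_{\CCD}=1$.

Define the \emph{signal} $z_i=\omega-r_i$ and the ratio $\rho_i=a_i(r)/l_i$. Since $r_j+\lambda(1-r_j)=z_j/\mu$, equation \eqref{eq:assets} becomes
\[
\rho_i=\sum_j g_{ij}z_j .
\]
Put $\phi=\mu$, $L=\mu+\epsilon$ and $\sigma=\omega-\epsilon$. In an $\epsilon$-CRRV every unit satisfies
\begin{align}
&z_i\ge\max\{\phi,\ \sigma-\rho_i\},\tag{U1}\label{U1}\\
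&z_i\le L\quad\text{if }\rho_i\ge1,\tag{U2}\label{U2}\\
&z_i\le L+(1-\rho_i)^+.\tag{U3}\label{U3}
\end{align}
We list \eqref{U2} separately because Section~\ref{sec:margin} reuses the construction with other positive rationals $\phi,L,\sigma$ and without \eqref{U3}.

Let $P(t)=t^2-\sigma t+L$. We call the parameters \emph{admissible} if $P$ has roots $M$ and $A$ with
\begin{equation}\label{eq:adm}
\mu<M<A<1,\qquad M<A^2,
\end{equation}
and at least one of the following holds:
\[
\text{(a)}\quad 2M<A+\phi;\qquad\qquad
\text{(b)}\quad 2M<A(1+M^2),\ \text{ and \eqref{U3} is available.}
\]
Assume for now that they are admissible. Note that $\sigma=A+M$ and $L=AM<M$.

\runin{The decoding.}
Fix a rational $h\in(M,A)$, close enough to $A$ for the strict inequalities below. A signal $z$ decodes to $0$ if $z\le L$, to $1$ if $z\ge h$, and to $\perp$ otherwise. We first choose the gains of each gate, and choose the sizes afterwards.

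\gate{NOT-gate.}
An \emph{inverter} is a unit $w$ with $\rho_w=z_u/h$. If $z_u\ge h$, then $z_w\le L$ by \eqref{U2}. If $z_u\le L$, then $z_w\ge\sigma-L/h>h$ by \eqref{U1} and $P(h)<0$. So an inverter simulates NOT.

The other two gates use the following comparator.

\begin{Claim}\label{cl:comp}
Let $S$ be a nonnegative rational combination of signals, and let $s_0,s_1$ be rationals with $0<s_0<As_1$. There is a path of units, the first reading $S$ and every other reading its predecessor, whose last unit decodes to $0$ if $S\le s_0$ and to $1$ if $S\ge s_1$.
\end{Claim}
\begin{proof}
By increasing $s_0$ we may assume that $\kappa_0=s_0/s_1$ lies in $(M,A)$. Put $\kappa_{t+1}=L/(\sigma-\kappa_t)$. The map $\kappa\mapsto L/(\sigma-\kappa)$ is increasing on $[M,A]$, fixes both endpoints, and lies strictly below the identity between them. Hence $\kappa_t$ decreases to $M$.

Give unit $0$ of the path the ratio $S/s_1$. By \eqref{U1} and \eqref{U2}, its signal is at least $\sigma-\kappa_0$ if $S\le s_0$, and at most $L$ if $S\ge s_1$. Suppose that the signal of unit $t$ is at least $\sigma-\kappa_t$ in one of these two cases and at most $L$ in the other. Let unit $t+1$ read it with gain $1/(\sigma-\kappa_t)$. Its signal is then at most $L$ in the former case and at least $\sigma-\kappa_{t+1}$ in the latter. Since $\sigma-\kappa_t\to A>h$, after finitely many units the two cases decode to opposite bits. Append an inverter if necessary.
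\end{proof}

\gate{OR-gate.}
In case (a), apply Claim~\ref{cl:comp} with $S=z_u+z_v$, $s_0=2L$ and $s_1=h+\phi$. If both inputs decode to $0$, then $S\le s_0$. If one decodes to $1$, then $S\ge s_1$ by \eqref{U1}. The requirement $s_0<As_1$ says that $2M<h+\phi$, which holds for $h$ close to $A$.

In case (b) we sum along a path, following the idea of \cite{Cer26}. Attach to input $u$ a path of $2k$ units, each reading its predecessor with gain $1/L$. Write $z_0=z_u,z_1,\dots,z_{2k}$ for the signals, and put $S_u=\sum_{j=0}^{2k}L^jz_j$. Define $S_v$ in the same way, and let $S=S_u+S_v$.

\begin{Claim}\label{cl:or}
If both inputs decode to $0$, then $S\le s_0:=2L/(1-L)$. If one of them decodes to $1$, then $S\ge s_1:=h+L\sigma(1-L^{2k})/(1-L)$.
\end{Claim}
\begin{proof}
Put $d_j=z_j-L$. By \eqref{U3}, $L^{j+1}d_{j+1}^+\le L^j(-d_j)^+$. If $d_0\le0$, summing these inequalities gives $\sum_jL^jd_j\le0$, and so $S_u\le L/(1-L)$. This proves the first statement.

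By \eqref{U1}, $z_j+Lz_{j+1}\ge L\sigma$ on both paths. Suppose that $z_u\ge h$. Group the terms of $S_u$ in the pairs $(1,2),(3,4),\dots$ and the terms of $S_v$ in the pairs $(0,1),(2,3),\dots$, dropping the last term of $S_v$. This gives $S\ge h+L\sigma\sum_{j=0}^{2k-1}L^j$.
\end{proof}

As $k\to\infty$ and $h\to A$, the quotient $s_0/s_1$ tends to
\[
\frac{2L}{A(1-L)+L(A+M)}=\frac{2M}{1+M^2}<A .
\]
So Claim~\ref{cl:comp} applies for suitable constants $k$ and $h$, and completes the gate.

\gate{PURIFY-gate.}
Since $M<A^2$, for $h$ close to $A$ there is a rational $m$ with $M<m<Ah$. Then $L<Am$ and $L<m<h$. Apply Claim~\ref{cl:comp} twice to $S=z_u$, with $(s_0,s_1)=(L,m)$ for the output $v$ and with $(s_0,s_1)=(m,h)$ for the output $w$. An input that decodes to a bit is copied to both outputs. For an arbitrary input, either $z_u\ge m$ and $v$ decodes to $1$, or $z_u\le m$ and $w$ decodes to $0$.

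\runin{The reduction.}
It remains to join the gates while respecting \eqref{eq:budget}.

\begin{proposition}\label{prop:red}
Fix admissible parameters. From a \pure\ instance one can construct in polynomial time gains and sizes satisfying \eqref{eq:budget}, with the following property. Any signals that satisfy \eqref{U1} and \eqref{U2}, and also \eqref{U3} in case (b), decode to a solution of the instance.
\end{proposition}
\begin{proof}
Replace each gate by its gadget above, which is acyclic and has constant size. Append $2K$ inverters to each of its outputs, with $K\ge1$. They preserve decoded bits, so the gate is still simulated. The last of these inverters is the unit $b_w$ of the output variable $w$, and it is read by the gadgets that have $w$ as an input.

Give every $b_w$ size $1$. Go through the other units of each gadget in reverse topological order, and define their sizes by equality in \eqref{eq:budget}. These sizes are positive, since every unit leads to an output. Each step backwards along the appended inverters multiplies the size by $\mu/h$, and $\mu/h<1$ because $h>M>\mu$. Hence a gadget with input $u$ contributes at most $C(\mu/h)^{2K}$ to the right-hand side of \eqref{eq:budget} for $j=b_u$, where $C$ is a constant. For some $K=O(\log(1+|G|))$ this is at most $1/|G|$, and then \eqref{eq:budget} holds for $b_u$ too. All numbers have $O(K)$ bits.
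\end{proof}

\runin{Specifying $\epsilon$.}
We now show that all errors below $\alpha(\lambda)$ give admissible parameters.

\begin{theorem}\label{thm:hard}
Let $\lambda>2$ and $0<\epsilon<\alpha(\lambda)$. Under proportional payments, $\epsilon$-\clearing\ is \PPAD-hard on $\lambda$-covered networks with a central CDS debtor.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:red} it suffices to check admissibility. Here
\[
P(t)=P_\epsilon(t)=(t-1)(t-\mu)+\epsilon(1+t).
\]
Since $\sigma,L>0$, any real roots are positive, and by this formula they lie in $(\mu,1)$. If $P_{\epsilon'}$ has two real roots and $0<\epsilon<\epsilon'$, then $P_\epsilon$ is negative at both of them. So lowering the error strictly lowers $M$ and strictly raises $A$. Also, $P_\epsilon$ is the unique monic quadratic with $P_\epsilon(1)=2\epsilon$ and $P_\epsilon(-1)=2\omega$. In terms of its roots,
\begin{equation}\label{eq:vieta}
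(1-A)(1-M)=2\epsilon,\qquad(1+A)(1+M)=2\omega .
\end{equation}

\emph{Suppose that $\epsilon<\alpha_1$.} Since $Q(0)>0>Q(1-\mu)$, we have $0<\alpha_1<1-\mu$. By \eqref{eq:Q}, the roots of $P_{\alpha_1}$ are
\[
M_1=\frac{1+2\mu-\alpha_1}3\ <\ A_1=\frac{2+\mu-2\alpha_1}3 ,
\]
and they satisfy $2M_1=A_1+\mu$. So the roots of $P_\epsilon$ satisfy $2M<A+\mu$, which is (a). Substituting $2\mu=A+M+AM-1$ from \eqref{eq:vieta} gives
\[
M(3-A)<3A-1=A^2(3-A)-(1-A)^3,
\]
and hence $M<A^2$.

\emph{Suppose that $\epsilon<\alpha_2$.} By \eqref{eq:vieta}, the roots of $P_{\alpha_2}$ are $p<2p/(1+p^2)$. The function $2t/(1+t^2)$ increases on $(0,1)$, so the roots of $P_\epsilon$ satisfy $2M/(1+M^2)<A$, which is (b). Put $s=\sqrt M$, and suppose for a contradiction that $A\le s$. Then (b) gives
\[
0<1-2s+s^4=(1-s)(1-s-s^2-s^3).
\]
Therefore $2\omega=(1+A)(1+M)\le(1+s)(1+s^2)<2$, which is false. Hence $M<A^2$.
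\end{proof}

Lemma~\ref{lem:constants} and the value $\alpha(7/2)=0.0483\ldots$ give the following.

\begin{corollary}
Under proportional payments and with a central CDS debtor, hardness for $\epsilon\le(3-\sqrt5)/16$ holds on $7/2$-covered networks. For every $\epsilon<\beta_\infty$ there is a constant $\lambda$ such that hardness holds on $\lambda$-covered networks.
\end{corollary}

\begin{remark}
In \cite{IKV23} coverage is defined contract by contract, as $c_{i,j}^k\le c_{k,j}$. For an integer $\lambda\ge3$, split every CDS of our construction equally among $\lambda$ strictly funded debtors. Each contract is then covered in that sense, and the equations of the units do not change. So hardness holds below $\alpha(3)>0.032$ with three such debtors, and below $\alpha(4)>0.061$ with four. The extension to several funded debtors at the end of \cite[Section~4.3]{IKV23} should therefore be read with coverage imposed on the total protection that a bank holds on each reference bank.
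\end{remark}

\subsection{Other payment schemes}\label{sec:steep}
We now drop the cap. Under seniority a junior creditor receives nothing until the recovery rate passes a certain level, so it can distinguish two rates that are very close. The following definition isolates what we need.

\begin{definition}[Steep scheme]\label{def:steep}
A monotone scheme is steep if, for all rationals $0<t_0<t_2<1$ and $0<\eta<1$, there are a rational $t_1\in(t_0,t_2)$ and a list of rational debts, ranked if the scheme uses ranks, with the following property. The payments $\pi_1,\pi_2$ on two of these debts, as functions of the recovery rate, satisfy
\[
\pi_k(t_k)>0\quad\text{and}\quad\pi_k(t_{k-1})\le\eta\,\pi_k(t_k)\qquad(k=1,2).
\]
\end{definition}

The following four schemes are steep. In each case take $t_1=t_0+\eta(t_2-t_0)/2$.
\begin{itemize}
\item \emph{Two seniority classes}, with proportional payments within a class. Take a senior debt $t_0$ and two junior debts $(1-t_0)/2$. Each junior debt receives $(t-t_0)^+/2$ at recovery rate $t$.
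\item \emph{Strict priorities} \cite{IKV22b}. Take the debts $t_0$, $t_1-t_0$ and $1-t_1$ in this order, and use the last two.
\item \emph{Equal losses}, where a debt $c$ receives $(c-\tau)^+$ for a common $\tau$. Take the debts $t_0+d$, $d$ and $d$, where $d=(1-t_0)/3$. Each of the last two receives $(t-t_0)^+/3$.
\item \emph{Equal awards}, where a debt $c$ receives $\min\{c,\tau\}$ for a common $\tau$. Take $n$ debts $t_0/n$ and two debts $(1-t_0)/2$. The payment on each of the last two tends to $(t-t_0)^+/2$ as $n\to\infty$, so a large constant $n$ works.
\end{itemize}

\begin{theorem}\label{thm:steep}
Under any steep scheme and for $0<\epsilon<1-1/\sqrt2$, the problem $\epsilon$-\clearing\ is \PPAD-hard on networks with a central CDS debtor.
\end{theorem}
\begin{proof}
The bound on $\epsilon$ gives $\epsilon+\epsilon/(1-\epsilon)<1-\epsilon$. Choose a rational $\eta>0$ so small that $\epsilon+2\eta<1-\epsilon$ and
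\[
t_0:=\epsilon+\frac{\epsilon}{1-\epsilon-2\eta}\ <\ t_2:=1-\epsilon .
\]
Take $t_1$ and the list of debts from Definition~\ref{def:steep}, and let $\ell$ be their total. A variable $u$ is represented by a bank $b_u$ with a single debt, owed to a sink. Its recovery rate decodes to $0$ if it is at most $\epsilon+2\eta$, to $1$ if it is at least $1-\epsilon$, and to $\perp$ otherwise. Only the sinks and $\CCD$ have external assets. Those of $\CCD$ exceed the sum of all CDS notionals, so it pays in full.

A \emph{reader} of $u$ is a new bank that owes the listed debts and holds protection $\ell/(1-\epsilon-2\eta)$ on $b_u$. Those of its debts that are not assigned below go to separate sinks. In an $\epsilon$-CRRV, a reader has rate at least $t_2$ if $u$ decodes to $0$, and at most $t_0$ if $u$ decodes to $1$.

\emph{NOT and OR.} Take one reader for each of one or two inputs. Let $b_w$ be the creditor of debt $2$ of each reader, and let it owe $\pi_2(t_2)$. If some input decodes to $0$, then $f_{b_w}=1$ and $w$ decodes to $1$. If all inputs decode to $1$, the assets of $b_w$ are at most $2\pi_2(t_1)\le2\eta\,\pi_2(t_2)$, and $w$ decodes to $0$. This gives NOT and NAND, and OR is the NAND of the negated inputs.

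\emph{PURIFY.} Negate the input $u$ and take one reader of the result. Its rate $t$ is at most $t_0$ if $u$ decodes to $0$, and at least $t_2$ if $u$ decodes to $1$. Let $b_v$ be the creditor of debt $1$ and owe $\pi_1(t_1)$. Let $b_w$ be the creditor of debt $2$ and owe $\pi_2(t_2)$. Then $v$ decodes to $0$ if $t\le t_0$ and to $1$ if $t\ge t_1$. Likewise $w$ decodes to $0$ if $t\le t_1$ and to $1$ if $t\ge t_2$. So a bit is copied to both outputs, and at least one output is always a bit.

All gadgets have constant size, and every $\epsilon$-CRRV decodes to a solution of the \pure\ instance.
\end{proof}

\section{Tractability with a central CDS debtor}
\subsection{Exact clearing for caps up to two}
If $\hat c\le2c$, a loss on a loan $c$ and the payment on its protection $\hat c$ add up to at most that loss in absolute value. Shocks may change sign as they spread, but they do not grow.

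\begin{theorem}\label{thm:exact}
Under proportional payments, an exact clearing vector of a $2$-covered network with a central CDS debtor can be computed in polynomial time.
\end{theorem}
\begin{proof}
Index vectors by the free banks. Put $y_i=l_i(1-r_i)$ and
\[
b_i=l_i-e_i-\sum_jc_{j,i},\qquad W_{ij}=\frac{c_{j,i}-\hat c_{j,i}}{l_j},
\]
where the sum is over all banks. By \eqref{eq:assets}, $l_i-a_i(r)=(b+Wy)_i$. So we need a solution of $y=(b+Wy)^+$ with $0\le y\le l$. On this box $b+Wy\le l$, because assets are nonnegative. Since $|c_{j,i}-\hat c_{j,i}|\le c_{j,i}$, every column of $W$ has $\ell_1$-norm at most $1$.

\emph{Step 1: a damped system.} For a rational $\theta\in(0,1)$ let $b'=\theta b$ and $W'=\theta W$. The map $y\mapsto(b'+W'y)^+$ is an $\ell_1$-contraction and preserves the box $[0,l]$. So it has a unique fixed point, which lies in the box. We compute it by the method of \cite{PC85}.

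Split $W'=W_+-W_-$ into its entrywise positive and negative parts, and put
\[
v=(I-W_+-W_-)^{-1}\mathbf 1\ \ge\ \mathbf 1,\qquad d=v-W_+v=\mathbf 1+W_-v .
\]
For any index set $S$, the contraction $u\mapsto d_S+W'_{SS}u$ preserves $[0,v_S]$. Hence
\begin{equation}\label{eq:nstep}
(I-W'_{SS})^{-1}d_S\ge0 .
\end{equation}
Let $y^S(t)$ equal $(I-W'_{SS})^{-1}(b'-td)_S$ on $S$ and $0$ elsewhere. We maintain $S$ and $t\ge0$ such that $y^S(t)$ solves $y=(b'-td+W'y)^+$. Start with $S=\emptyset$ and $t=\max_i(b_i')^+$.

Now lower $t$. By \eqref{eq:nstep}, the coordinates in $S$ stay nonnegative. So $y^S(t)$ remains a solution as long as $(b'-td+W'y^S(t))_i\le0$ for all $i\notin S$. Move to the least $t\ge0$ for which this holds. If $t>0$, one of these inequalities is tight. Adding its index to $S$ does not change $y^S(t)$, and we continue. The set $S$ only grows, so we reach $t=0$ after at most one addition per bank. Each stage solves a linear system in $b'$, $W'$ and $d$, so the time is polynomial in the lengths of the input and of $\theta$.

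\emph{Step 2: removing the damping.} For the final set $S$, minimise $\tau\ge0$ subject to $0\le y\le l$ and
\[
|y_i-(b+Wy)_i|\le\tau\quad(i\in S),\qquad y_i=0,\ \ (b+Wy)_i\le0\quad(i\notin S).
\]
This linear program has an optimal vertex. Its value is therefore either $0$ or at least $2^{-K}$, where $K$ is a polynomial in the input length that does not depend on $S$ or $\theta$. The point from Step~1 is feasible with $\tau=(1-\theta)\max_il_i$. Choose $\theta$ in advance so that this is less than $2^{-K}$. The value is then $0$, and an optimal $y$ satisfies $y=(b+Wy)^+$.
\end{proof}

\subsection{Approximate clearing for larger caps}\label{sec:box}
For $s\in(0,1)$ put $\epsilon_s=(1-s)(1-s^2)/2$ and $\omega_s=(1+s)(1+s^2)/2$. The first decreases in $s$ and the second increases. They satisfy
\begin{equation}\label{eq:ident}
\omega_s+\epsilon_s=1+s^3,\qquad\omega_s-\epsilon_s=s+s^2 .
\end{equation}

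\begin{proposition}\label{prop:box}
Fix rationals $s\in(0,1)$ and $\epsilon\in(\epsilon_s,1/2]$. Let $\rho_1(x),\dots,\rho_n(x)$ be given as nonnegative rational combinations of the terms $1$, $x_j$ and $\omega_s-x_j$, for $j\le n$. In polynomial time one can find $x\in[\epsilon,1-\epsilon]^n$ with $|x_i-\min\{1,\rho_i(x)\}|\le\epsilon$ for all $i$.
\end{proposition}
\begin{proof}
Consider boxes $B=\prod_i[y_i,Y_i]\subseteq[\epsilon,1-\epsilon]^n$. By \eqref{eq:ident}, all the terms are positive on them. Let $G_i$ and $H_i$ be the values obtained from $\rho_i$ by replacing every term with its minimum on $B$ and its maximum on $B$, respectively. Put $F_i=\min\{1,H_i\}$. Call $B$ \emph{viable} if
\[
y_i\le G_i+\epsilon\quad\text{and}\quad Y_i\ge F_i-\epsilon\qquad\text{for all }i.
\]
The box $[\epsilon,1-\epsilon]^n$ is viable, and a viable box that is a single point solves the problem. Passing to a sub-box can only raise $G_i$ and lower $F_i$. It can also only raise
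\[
\kappa(B)=\min_i\ \min\Bigl\{\frac{y_i}{Y_i},\ \frac{\omega_s-Y_i}{\omega_s-y_i}\Bigr\}.
\]
Comparing term by term gives $G_i\ge\kappa(B)F_i$. The algorithm narrows the initial box, cuts it once, and narrows it again.

\emph{Narrowing.} Call $B$ \emph{stalled} if every $i$ with $y_i<Y_i$ satisfies
\begin{equation}\label{eq:stall}
y_i>G_i+\epsilon_s\quad\text{and}\quad Y_i<F_i-\epsilon_s .
\end{equation}
While some $i$ violates this, replace its endpoints by $y_i'=\min\{Y_i,G_i+\epsilon\}$ and $Y_i'=\max\{y_i',F_i-\epsilon\}$. The result is a viable sub-box. The interval either becomes a point or becomes $[G_i+\epsilon,F_i-\epsilon]$, and in the latter case its length falls by at least $\epsilon-\epsilon_s$. So we reach a stalled viable box after $O(n/(\epsilon-\epsilon_s))$ updates.

We claim that \emph{a stalled box that is not a point has $s^2<\kappa(B)<s$.} Write $\kappa=\kappa(B)<1$, take an index that attains the minimum, and omit it from the notation. By \eqref{eq:stall}, $y>G\ge\kappa F>\kappa Y$, so the minimum is attained by the second quotient. Then \eqref{eq:ident} and \eqref{eq:stall} give
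\[
1+s^3-F<\omega_s-Y=\kappa(\omega_s-y)<\kappa(s+s^2-\kappa F).
\]
Hence $1+s^3-\kappa(s+s^2)<(1-\kappa^2)F\le1-\kappa^2$. This says that $(\kappa-s)(\kappa-s^2)<0$, as claimed.

\emph{Cutting.} Let $B$ be stalled, viable and not a point. Replace each interval $[y,Y]$ by the set of $x\in[y,Y]$ with
\begin{equation}\label{eq:cut}
sY\le x\le y/s\qquad\text{and}\qquad s(\omega_s-y)\le\omega_s-x\le(\omega_s-Y)/s .
\end{equation}
Intervals that are points do not change, so assume $y<Y$. The new endpoints are
\[
y'=\max\{y,\ sY,\ \omega_s-(\omega_s-Y)/s\},\qquad
Y'=\min\{Y,\ y/s,\ \omega_s-s(\omega_s-y)\}.
\]
We check three properties of the new box $B'$.

(i) \emph{It is nonempty.} We compare each entry of the maximum with each entry of the minimum. Comparisons that involve a first entry are immediate. The two second entries are in order because $\kappa(B)>s^2$, and so are the two third entries. The two remaining comparisons follow from $Y-y\le(1-s)\omega_s$. This holds because
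\[
Y-y<F-G-2\epsilon_s\le1-s^2-2\epsilon_s=s(1-s^2)\le\tfrac12(1+s^2)(1-s^2)=(1-s)\omega_s .
\]

(ii) \emph{It has $\kappa(B')\ge s$.} We have $(y')^2\ge y\cdot sY$ and $(Y')^2\le Y\cdot y/s$, so $y'/Y'\ge s$. The same argument applies to $\omega_s-x$.

(iii) \emph{It is viable.} Let $G'$ and $F'$ refer to $B'$. By \eqref{eq:cut}, term by term, $G'\ge sF$ and $F'\le\min\{1,G/s\}$. We show that all three entries defining $y'$ are at most $G'+\epsilon$, and that all three defining $Y'$ are at least $F'-\epsilon$. For the first entries, and for intervals that are points, this follows from the viability of $B$. For the second entries, $sY\le sF\le G'$ and $y/s\ge G/s\ge F'$. For the third entries, \eqref{eq:ident} and \eqref{eq:stall} give
\begin{align*}
\omega_s-\frac{\omega_s-Y}s-\epsilon_s&<s+s^2-\frac{1+s^3-F}s=s-\frac{1-F}s\le sF\le G',\\
\omega_s-s(\omega_s-y)+\epsilon_s&>1+s^3-s(s+s^2-G)=(1-s^2)+s^2\cdot\frac Gs\ge F'.
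\end{align*}

\emph{Finishing.} Narrow $B'$ until it stalls. The resulting box has $\kappa\ge s$, so by the claim it is a point. It is also viable, and hence solves the problem.

For the bit complexity, let $D$ be a common denominator of the coefficients and of $\epsilon$, $\omega_s$, $s$ and $1/s$. After $k$ operations, each an update or the cut, every endpoint is an integer multiple of $D^{-k-1}$ in $[0,1]$. So all numbers have polynomial length.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $\lambda>2$ and $\epsilon>\beta(\lambda)$. Under proportional payments, $\epsilon$-\clearing\ can be solved in polynomial time on $\lambda$-covered networks with a central CDS debtor.
\end{theorem}
\begin{proof}
We may assume $\epsilon\le1/2$. We have $\omega=\omega_q$ and $\beta(\lambda)=\epsilon_q$. Choose a rational $s<q$ with $\epsilon_s<\epsilon$, so that also $\omega_s<\omega$. For $0\le\hat c\le\lambda c$, the expression
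\begin{equation}\label{eq:cone}
c\,r_j+\hat c\,(1-r_j)=\Bigl(c-\frac{\hat c}\lambda\Bigr)r_j+\frac{\hat c}\omega\,(\omega-r_j)
\end{equation}
is a nonnegative combination of $1$, $r_j$ and $\omega_s-r_j$. Fix the banks that are not free at $1$, and apply Proposition~\ref{prop:box} to the functions $a_i(r)/l_i$ of the free banks.
\end{proof}

\subsection{The exact threshold with a solvency margin}\label{sec:margin}
Dohn, Hansen and Klinkby \cite[Definition~3]{DHK24} keep the condition $|r_i-f_i(r)|\le\epsilon$, and require $r_i=1$ whenever $a_i(r)\ge(1+\epsilon)l_i(r)$. Call such an $r$ an \emph{$\epsilon$-margin vector}. Without a cap, finding one is \PPAD-hard for all $\epsilon<1$ \cite{Cer26}. For $\lambda>2$ let $\xi>1$ solve $(1+\xi)(1+\xi^2)=2\lambda$, and put
\[
\gamma=\gamma(\lambda)=\frac{(\xi-1)(\xi^2-1)}{2(\lambda-1)}=\frac{\xi^3-\xi^2-\xi+1}{\xi^3+\xi^2+\xi-1}\in(0,1).
\]
Expanding gives $1+\gamma=\mu\xi^3$ and $\omega-\gamma=\mu(\xi+\xi^2)$.

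\begin{theorem}\label{thm:margin}
Let $\lambda>2$. On $\lambda$-covered networks with a central CDS debtor and proportional payments, finding an $\epsilon$-margin vector is \PPAD-hard for $0<\epsilon<\gamma(\lambda)$, and takes polynomial time for $\epsilon>\gamma(\lambda)$.
\end{theorem}
\begin{proof}
\emph{Hardness.} Use the networks of Section~\ref{sec:reduction}. Since $\epsilon<1$, the margin condition forces $r_{\CCD}=1$. Rescale by setting $z_i=(\omega-r_i)/(1+\epsilon)$ and $\rho_i=a_i(r)/((1+\epsilon)l_i)$. We still have $\rho_i=\sum_jg_{ij}z_j$, and \eqref{U1} and \eqref{U2} hold with
\[
\phi=L=\frac\mu{1+\epsilon},\qquad\sigma=\frac{\omega-\epsilon}{1+\epsilon}.
\]
Now $(1+\epsilon)P(t)=(t-1)(t-\mu)+\epsilon t(1+t)$, so real roots again lie in $(\mu,1)$ and move apart as $\epsilon$ decreases. At $\epsilon=\gamma$ they are $\xi^{-2}$ and $\xi^{-1}$. For $\epsilon<\gamma$ we therefore have $M<\xi^{-2}<A^2$, and \eqref{eq:adm} holds. Moreover $A+\phi=A(1+M)>\sqrt M\cdot2\sqrt M=2M$, which is (a). Proposition~\ref{prop:red} applies.

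\emph{Algorithm.} For $\epsilon\ge1$ the all-ones vector works, so let $\gamma<\epsilon<1$. Put $\epsilon'=\epsilon/(1+\epsilon)<1/2$, and $x_i=r_i/(1+\epsilon)$ for the free banks. By \eqref{eq:cone}, $\rho_i=a_i(r)/((1+\epsilon)l_i)$ is a nonnegative combination of $1$, $x_j$ and $\omega(1-\epsilon')-x_j$. The function
\[
\frac{\omega_s}{1-\epsilon_s}=1+\frac2{s^{-3}+s^{-2}+s^{-1}-1}
\]
increases in $s$. At $s=1/\xi$ it equals $\omega$, and there $\epsilon_s=\gamma/(1+\gamma)<\epsilon'$. So the number $s_0$ with $\epsilon_{s_0}=\epsilon'$ is less than $1/\xi$, and $\omega_{s_0}<\omega(1-\epsilon')$. A rational $s$ slightly above $s_0$ has both $\epsilon_s<\epsilon'$ and $\omega_s<\omega(1-\epsilon')$.

Apply Proposition~\ref{prop:box} with $s$ and $\epsilon'$, and scale back. This gives rates $r_i\in[\epsilon,1]$ with
\[
\bigl|r_i-\min\{1+\epsilon,\ a_i(r)/l_i\}\bigr|\le\epsilon .
\]
Since $r_i\le1$, both conditions on an $\epsilon$-margin vector follow.
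\end{proof}

\subsection{Monotone payment schemes}\label{sec:monotone}
Finally, we match Theorem~\ref{thm:steep}. Above $1-1/\sqrt2$ the allowed error absorbs all variation in the CDS payments, and what remains is a monotone system.

\begin{theorem}\label{thm:monotone}
Under any monotone scheme and for $\epsilon>1-1/\sqrt2$, the problem $\epsilon$-\clearing\ can be solved in polynomial time on networks with a central CDS debtor.
\end{theorem}
\begin{proof}
Choose a rational $\delta$ with $1-1/\sqrt2<\delta<\min\{\epsilon,1/2\}$. Then $1-\delta/(1-\delta)\le2\delta$. Keep the rates of the free banks in $[\delta,1-\delta]$, and all other rates at $1$. For a free bank $i$, let $D_i(r)$ be its external assets plus its receipts on debts. This is nondecreasing in $r$. Let $X_i$ be its total protection on free banks, so that its CDS receipts lie between $\delta X_i$ and $(1-\delta)X_i$. Put
\[
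U_i(r)=\min\Bigl\{1,\ \frac{D_i(r)+(1-\delta)X_i}{l_i}\Bigr\},\qquad T_i(r)=\max\{\delta,\ U_i(r)-\delta\}.
\]
We have $\frac\delta{1-\delta}U_i\le f_i\le U_i$, and hence $(U_i-2\delta)^+\le f_i\le U_i$. It follows that $|T_i(r)-f_i(r)|\le\delta$.

The map $T$ is nondecreasing, and its coordinates lie in $[\delta,1-\delta]$. Start with $r_i=\delta$ for every free bank. While some $i$ has $T_i(r)\ge r_i+\epsilon-\delta$, raise $r_i$ by $\epsilon-\delta$. This preserves $r\le T(r)$, so each coordinate is raised at most $1/(\epsilon-\delta)$ times. At the end $0\le T_i(r)-r_i<\epsilon-\delta$, and therefore $|r_i-f_i(r)|\le\epsilon$.
\end{proof}

\section{Discussion and Future work}
With a central debtor and proportional payments, clearing becomes intractable exactly when lenders may insure more than twice their loans. The main question left open is the complexity of $\epsilon$-\clearing\ on $\lambda$-covered networks for $\alpha(\lambda)\le\epsilon\le\beta(\lambda)$. For every $\epsilon<\beta(\lambda)$ the roots of $P_\epsilon$ satisfy $M<q^2<A^2$, so our NOT and PURIFY gates still work, and only OR is missing. The endpoint $\epsilon=\gamma(\lambda)$ of Theorem~\ref{thm:margin} is also open.

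All our algorithms rely on the CDS debtor paying in full. It would be interesting to find the thresholds under a cap, and under seniority, when CDS debtors can default. We have also not treated caps and seniority together.

\begin{thebibliography}{DFHM22}
\bibitem[\v{C}er26]{Cer26} M.~\Certik. Sharp approximation thresholds for clearing financial networks with credit default swaps. arXiv:2611.00855, 2026.
\bibitem[DFHM22]{DFHM22} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022.
\bibitem[DHK24]{DHK24} S.~Dohn, K.~A.~Hansen and A.~Klinkby. Improved hardness results for the clearing problem in financial networks with credit default swaps. arXiv:2409.18717, 2024.
\bibitem[EN01]{EN01} L.~Eisenberg and T.~H.~Noe. Systemic risk in financial systems. \emph{Management Science} 47(2), 2001.
\bibitem[IKV22a]{IKV22a} S.~D.~Ioannidis, B.~de Keijzer and C.~Ventre. Strong approximations and irrationality in financial networks with derivatives. In \emph{ICALP}, 2022.
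\bibitem[IKV22b]{IKV22b} S.~D.~Ioannidis, B.~de Keijzer and C.~Ventre. Financial networks with singleton liability priorities. In \emph{SAGT}, 2022.
\bibitem[IKV23]{IKV23} S.~D.~Ioannidis, B.~de Keijzer and C.~Ventre. Clearing financial networks with derivatives: From intractability to algorithms. arXiv:2312.05139, 2023.
\bibitem[KM26]{KM26} P.~Kanellopoulos and T.~Melissourgos. Tight inapproximability for generalized circuits. arXiv:2610.26772, 2026.
\bibitem[PC85]{PC85} J.-S.~Pang and R.~Chandrasekaran. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. \emph{Mathematical Programming Study} 25, 1985.
\bibitem[PW20]{PW20} P.~A.~Papp and R.~Wattenhofer. Network-aware strategies in financial systems. In \emph{ICALP}, 2020.
\bibitem[SSB17]{SSB17} S.~Schuldenzucker, S.~Seuken and S.~Battiston. Finding clearing payments in financial networks with credit default swaps is PPAD-complete. In \emph{ITCS}, 2017.
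\bibitem[SSB20]{SSB20} S.~Schuldenzucker, S.~Seuken and S.~Battiston. Default ambiguity: Credit default swaps create new systemic risks in financial networks. \emph{Management Science} 66(5), 2020.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:constants}]
Write $\alpha=\alpha(\lambda)$ and $\beta=\beta(\lambda)$. By \eqref{eq:vieta}, the roots of $P_\beta$ are $q^2$ and $q$.

For $0<\epsilon<\alpha$, the proof of Theorem~\ref{thm:hard} shows that the roots of $P_\epsilon$ satisfy $M<A^2$. Together with $(1+A)(1+M)=(1+q)(1+q^2)$, this forces $A>q$ and $M<q^2$. So $P_\epsilon(q)<0=P_\beta(q)$, which means $\epsilon<\beta$. Hence $\alpha\le\beta$.

If $P_\epsilon$ has roots $M$ and $A$, then \eqref{eq:Q} gives $Q(\epsilon)=(2A-M-\mu)(A-2M+\mu)$. Take $\epsilon=\beta$ and substitute $\mu=(q+q^2+q^3-1)/2$. Since $Q(\alpha_1)=0$, we obtain
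\[
(\beta-\alpha_1)(13+5\mu-2\alpha_1-2\beta)=-Q(\beta)=\tfrac14(1-q)^4(1+4q+q^2).
\]
As $\omega>1$, we have $q>0.54$ and $\beta<0.17$. So the second factor on the left exceeds $12.3$, and
\[
0\le\frac{\beta-\alpha_1}\beta<\frac{(1-q)^2(1+4q+q^2)}{24.6\,(1+q)} .
\]
The numerator has derivative $(1-q)(2-10q-4q^2)$, so the right-hand side decreases on $[0.54,1]$. At $q=0.54$ it is less than $0.02$. This proves $\alpha>0.98\,\beta$.

As $\lambda\downarrow2$ we have $q\to1$, so the same bound gives $\alpha/\beta\to1$. Moreover
\[
\frac{\lambda-2}{\lambda-1}=1-\mu=\frac{(1-q)(3+2q+q^2)}2 .
\]
Thus $1-q\sim(\lambda-2)/3$ and $\beta\sim(1-q)^2\sim(\lambda-2)^2/9$.

As $\lambda\to\infty$, the numbers $p$ and $q$ tend to the solutions of their equations at $\omega=1$. There $q+q^2+q^3=1$, so $1+q^4=2q$ and $(1+q^2)^2=2q(1+q)$. It follows that $(1+q^2)^3=4q=2(1+q^4)$. Hence in the limit $p=q^2$ and $2p/(1+p^2)=q$, and
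\[
\alpha_2=\tfrac12(1-p)\Bigl(1-\frac{2p}{1+p^2}\Bigr)\ \longrightarrow\ \beta_\infty .
\]
Since $\alpha_2\le\alpha\le\beta$ and $\beta\to\beta_\infty$, the lemma follows.
\end{proof}

\end{document}
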